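# The Price of Fewer Events in Compact Models for the Resource-Constrained Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-based Mixed-Integer Programming (MIP) models for the Resource-Constrained Project Scheduling Problem (RCPSP) use $n$ events for $n$ jobs, although a much smaller number $\kappa$ may already admit a feasible schedule. We determine the worst-case factor by which the makespan grows when events are removed. With $\kappa$ events, this factor is at most $\kappa$. We construct instances with many resources on which $(1-\varepsilon)n$ events still lose a factor of $\Omega(\kappa)$, for any fixed $\varepsilon>0$. With $d$ resources, a number of events polynomial in $\kappa$, $d$ and $1/\varepsilon$ loses at most $(1+\varepsilon)(d+1)$, and no smaller constant than $d+1$ can be guaranteed with $o(n)$ further events. For precedence orders of height $h$, the corresponding constant is exactly $\lceil h/2\rceil$. If both $\kappa$ and $d$ are prescribed and $n$ is large, the worst-case factor is $\Theta(\min\{\kappa,d,\log(2\kappa d)\})$ for every number of events between a polynomial in $\kappa,d$ and $(1-\varepsilon)n$.

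## 1 Introduction

An instance of the *Resource-Constrained Project Scheduling Problem* (RCPSP) has a set $\mathcal J$ of $n$ jobs and a set $\mathcal R$ of $d\ge1$ resources with capacities $R_k>0$. Job $j$ runs without interruption for $p_j>0$ time units and meanwhile occupies $r_{jk}\in[0,R_k]$ units of resource $k$. For each pair $(i,j)$ of an acyclic relation $\mathcal P$, job $j$ has to wait for the completion of job $i$. A schedule is feasible if it obeys these relations and never overloads a resource. The task is to find a feasible schedule of minimum *makespan* $C^*$.

The size of the time-indexed model of Pritsker et al. [7] depends on the time horizon. The *event-based* models OOE and SEE of Koné et al. [6, 1] avoid this dependence by letting every job start at one of $n$ variable time points, the events. Tesch [9] adds the Disaggregated Position Model (DP) and shows that it has the strongest LP-relaxation of the three, see also [10]. However, DP has $\Theta(n^3)$ binary variables, which is named in [9] as a main reason for its weak computational performance.

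The most direct way to shrink all three models is to use only $m<n$ events. A chain of $n$ jobs then has no solution at all, so the meaningful benchmark is the least number $\kappa$ of events for which the model is feasible. If $\kappa$ is small, do a moderate number of events already give a nearly optimal schedule?

In process scheduling, Ierapetritou & Floudas [5] raise the number of events until the objective stops improving, and it has been observed on examples that this can stop too early [3]. Salamon & Galpin [8] study the slowdown caused by executing a precedence graph level by level. Augustine et al. [2] show that short jobs which block a whole resource can force a makespan logarithmically above the load and critical path bounds. Das & Sun [4] use such gadgets for hardness and online lower bounds. These works do not restrict the number of start times, and we know of no earlier worst-case analysis of the question above.

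In this article, we give matching lower and upper bounds on the loss in terms of $\kappa$, the number of resources and the height of the precedence order.

## 2 MIP Models with Few Events

A job with start time $S_j$ runs during $[S_j,S_j+p_j)$. Predecessors and successors refer to the transitive closure of $\mathcal P$. The *height* $h$ is the largest number of jobs in a chain. Logarithms are binary unless a base is given.

**Disaggregated Position Model (DP)** [9]. For $m$ events, let $\mathcal V=\{1,\dots,m\}$ and $\mathcal A=\{(v,w)\mid 1\le v<w\le m+1\}$. The variables are event times $t_1,\dots,t_{m+1}\ge0$ and binaries $z_{jvw}$ that place job $j$ between events $v$ and $w$. One minimizes $t_{m+1}$ subject to

$$\sum_{(v,w)\in\mathcal A}z_{jvw}=1\qquad\forall j\in\mathcal J\tag{1}$$

$$p_j\sum_{v\le v'<w'\le w}z_{jv'w'}\le t_w-t_v\qquad\forall j\in\mathcal J,\ (v,w)\in\mathcal A\tag{2}$$

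$$\sum_{j\in\mathcal J}\ \sum_{v\le v'<w}r_{jk}z_{jvw}\le R_k\qquad\forall v'\in\mathcal V,\ k\in\mathcal R\tag{3}$$

$$\sum_{(v,w)\in\mathcal A:\,w>v'}z_{ivw}+\sum_{(v,w)\in\mathcal A:\,v\le v'}z_{jvw}\le1\qquad\forall (i,j)\in\mathcal P,\ v'\in\mathcal V.\tag{4}$$

Let $C(m)$ be the integer optimum, with $C(m)=\infty$ if the model is infeasible.

**Lemma 1.** *$C(m)$ is the minimum makespan of a feasible schedule with at most $m$ distinct start times.*

*Proof.* Given an integer solution, start job $j$ at $t_v$ if $z_{jvw}=1$. By (2), the event times are sorted and the job ends by $t_w$. The schedule is then feasible by (3) and (4).

Conversely, use the sorted start times of a schedule as the first event times, and set the remaining ones to the makespan. Assign job $j$ to its start event $v$ and to the first $w$ with $t_w\ge t_v+p_j$. Then (1), (2) and (4) hold. All jobs counted in (3) run at time $t_{v'}$, so (3) holds as well. ∎

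Hence $C(m)$ is non-increasing and $C(n)=C^*$. Lower bounds on $C(m)$ apply to every model that starts the jobs at $m$ event times, including OOE and SEE.

**Stages.** Let $\kappa$ be the least $m$ with $C(m)<\infty$. Grouping the jobs by start time partitions them into $\kappa$ *stages*. Each stage fits the capacities, and the stage numbers $\sigma(j)\in\{1,\dots,\kappa\}$ increase strictly along $\mathcal P$. Conversely, any such partition can be executed stage by stage, with one event per stage. Since $p_j\le C^*$, we get

$$C(\kappa)\le\kappa\, C^*\qquad\text{and}\qquad\sum_{j\in\mathcal J}r_{jk}\le\kappa R_k\quad\forall k\in\mathcal R.\tag{5}$$

### 2.1 Bounds on the Loss

Throughout, let $0<\varepsilon<1$.

**Theorem 1.** *For all positive integers $K\le m\le(1-\varepsilon)n$ there is an instance with $n$ jobs, $\kappa\le K$ and $O(n^2)$ resources such that*
$$C(m)\ge\frac{\varepsilon^3}{1408}\,K\,C^*.$$

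**Theorem 2.** *(i) Every instance satisfies $C(m)\le(1+\varepsilon)(d+1)\,C^*$ for some $m=O(d\kappa^3\varepsilon^{-3}\log(2\kappa/\varepsilon))$.*

*(ii) For every $d$ and all sufficiently large $n$, there is an instance with $n$ jobs, $d$ resources and $\kappa$ bounded in terms of $d$ and $\varepsilon$ such that*
$$C(m)\ge(1-m/n-\varepsilon)(d+1)\,C^*\qquad\text{for all }m.$$

**Theorem 3.** *(i) Every instance satisfies $C(m)\le(1+\varepsilon)\lceil h/2\rceil\, C^*$ for some $m=O(h\kappa\varepsilon^{-2})$.*

*(ii) For every $h$ and all sufficiently large $n$, there is an instance with $n$ jobs, height at most $h$, and $\kappa,d$ bounded in terms of $h$ and $\varepsilon$ such that*
$$C(m)\ge(1-m/n-\varepsilon)\lceil h/2\rceil\, C^*\qquad\text{for all }m.$$

**Theorem 4.** *Let $f(K,d)=\min\{K,d,\log(2Kd)\}$.*

*(i) Every instance satisfies $C(m)=O(f(\kappa,d))\cdot C^*$ for some $m=O(d\kappa^3\log(2\kappa))$.*

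*(ii) There is a constant $c>0$, depending only on $\varepsilon$, with the following property. For all $K,d\ge1$ and all sufficiently large $n$, some instance with $n$ jobs, $d$ resources and $\kappa\le K$ has $C(m)\ge c\,f(K,d)\,C^*$ for all $m\le(1-\varepsilon)n$.*

By Theorem 1 and (5), keeping 99% of the events has the same worst-case guarantee, up to a constant factor, as keeping just enough for feasibility. For $K=m=n/2$, the loss is $\Omega(n)$. Theorem 2 shows that even a single resource can cost a factor arbitrarily close to 2. By Theorem 3, height 2 is the largest height for which $(1+\varepsilon)$-optimal schedules are guaranteed by a number of events that depends only on $\kappa$ and $\varepsilon$.

Section 3 proves the lower bounds and Section 4 the upper bounds. The upper bounds concern the optimum of the smaller MIP. Their proofs start from an optimal schedule and do not give efficient algorithms.

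## 3 Lower Bounds

### 3.1 Markers and Barriers

All instances are built on an axis $[0,N]$ of integer length. Its unit intervals $[x,x+1]$ with integer $x$ are called *cells*. There are three kinds of jobs:

- A *main job* has an interval $I\subseteq[0,N]$ with integer endpoints and processing time $|I|$.
- A *marker* has a position $x\in\{0,\dots,N\}$ and processing time $1/n$.
- A *dummy* has processing time $1/n$, no demands and no precedence relations. Dummies only bring the number of jobs up to $n$.

Each instance will have the following properties.

**(A)** Every pair in $\mathcal P$ leads from a main job with $I\subseteq[0,x]$ to a marker at $x$, or from a marker at $x$ to a main job with $I\subseteq[x,N]$.

**(B)** Main jobs that share a cell fit the capacities together with any one marker.

**(C)** No main job can run at the same time as two markers.

Consider the following sequence of periods: the markers at $0$ one at a time, a unit period for the cell $[0,1]$, the markers at $1$ one at a time, and so on. Start each main job at the beginning of the period of its first cell. It is complete by the end of the period of its last cell. This schedule is feasible by (A) and (B), so

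$$C^*\le N+1.\tag{6}$$

Now fix any feasible schedule with makespan $C$ and at most $m\le n$ start times. A marker is *paired* if another marker starts at the same time, and such a time is a *barrier*. The barriers divide $[0,C]$ into *blocks* $\beta$, whose lengths $|\beta|$ sum to $C$. By (C), every main job lies within one block. In particular, a main job that precedes a paired marker and a main job that succeeds it lie in different blocks.

Except in the proof of Theorem 1, the markers come in $g$ groups of $M$ identical copies. Here $g$ and the number of main jobs do not depend on $n$, and $M$ is as large as $n$ permits. Thus $gM/n\to1$ as $n\to\infty$. At most $m$ markers are unpaired, since they have distinct start times. Therefore, uniformly in $m$,

$$\#\{\text{groups with a paired marker}\}\ \ge\ g-m/M\ \ge\ (1-m/n-o(1))\,g.\tag{7}$$

### 3.2 Chain Instances

The first construction adapts the chains of geometrically growing jobs from [2, 4]. There, the blocking jobs act in every schedule. Our markers block only when they share an event.

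Let $B\ge2$ be an integer and $N=B^d$. For each *scale* $s=0,\dots,d$, there is a main job for every interval $[aB^s,(a+1)B^s]\subseteq[0,N]$ with integer $a$. Each position $x<N$ has a group of $M$ markers. We include all precedence relations permitted by (A).

Resource $s\in\{1,\dots,d\}$ has capacity $M$. A main job of scale $s$ needs $M-1$ units of it, and every marker needs one unit. There are no other demands. Property (B) holds because main jobs that share a cell have different scales. Property (C) holds for $s\ge1$ by the capacities. It holds for $s=0$ because each such job precedes or succeeds every marker.

As stages we may take the markers at $0$, the main jobs with left endpoint $0$, the markers at $1$, and so on. Thus $\kappa\le2B^d$.

**Lemma 2.** *The chain instance satisfies*
$$C\ge\frac{B-1}{B+1}\,(1-m/n-o(1))\,(d+1)N.$$

*Proof.* Let $X$ be the set of positions with a paired marker. The *weight* of a main job with interval $I$ is the number of $x\in X$ with $[x,x+1]\subseteq I$. It is at most $|I|$, and the total weight is $(d+1)|X|$.

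A block contains at most two jobs of positive weight per scale. Indeed, the middle one of three would contain a position of $X$, whose paired marker separates the outer two.

Consider the inclusion-maximal intervals among the main jobs in a block $\beta$. No two of them share a cell, so their jobs form a chain and their lengths sum to at most $|\beta|$. The jobs of $\beta$ inside one such interval $I$ have total weight at most
$$|I|\,(1+2B^{-1}+2B^{-2}+\dots)=|I|\,\frac{B+1}{B-1}.$$
Summing over all blocks gives $(d+1)|X|\le\frac{B+1}{B-1}\,C$. Now apply (7). ∎

*Proof of Theorem 2(ii).* Combine Lemma 2 with (6). First choose $B$ large in terms of $\varepsilon$, and then $n$ large. ∎

### 3.3 Level Instances

An interval $[a2^s,(a+1)2^s]$ with integers $a,s\ge0$ is *dyadic* of scale $s$. The axis contains fewer than $2N$ dyadic intervals. A *level instance* has a main job $(I,y)$ for each such interval $I$ and each *level* $y\in\{1,\dots,\ell\}$.

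Markers also have a level, and their number is specified in each proof. A marker $(y,x)$ of level $y$ at position $x$

- succeeds all jobs $(I,y')$ with $y'\le y$ and $I\subseteq[0,x]$, and
- precedes all jobs $(I,y')$ with $y'>y$ and $I\subseteq[x,N]$.

Two main jobs are *rivals* if they have different levels and share no cell. Every main job $j$ owns a resource of capacity $2n$. Of this resource, $j$ needs $2n-1$ units, each rival of $j$ needs two, each marker needs one, and all other jobs need none. A job set therefore fits these resources if and only if it has no main job, or it has no two rivals and at most one marker. This gives (A)–(C).

The main jobs of level 1, the markers of level 1, the main jobs of level 2, and so on, form at most $2\ell$ stages. In two proofs we add *conflicts* between pairs of jobs, each realized by a resource of capacity one, and refine the stages accordingly.

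*Proof of Theorem 3(ii).* Let $\ell=\lceil h/2\rceil$. For $\ell=1$, an instance of $n$ dummies suffices, so assume $\ell\ge2$. Let $N=2^\nu$. Use a group of $M$ markers $(y,x)$ for all $y<\ell$ and $x<N$. Add a conflict between any two main jobs of the same level that share no cell. Properties (A)–(C) still hold, and the height is at most $2\ell-1\le h$. Giving every main job its own stage shows $\kappa\le(2N+1)\ell$. The number of resources also depends only on $N$ and $\ell$.

For $y<\ell$, let $X_y$ be the set of positions with a paired marker of level $y$. Let $X_\ell=\{0,\dots,N-1\}$. The *weight* of $(I,y)$ is the number of $x\in X_y$ with $[x,x+1]\subseteq I$. The total weight is $(\nu+1)\sum_y|X_y|$. Call $(I,y)$ *tied* if some $(I,y')$ with $y'>y$ lies in the same block.

Two untied jobs of one scale never run simultaneously. If their intervals differ, they are rivals or in conflict. If their intervals agree, they lie in different blocks. Hence the untied jobs have total weight at most $(\nu+1)C$.

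Suppose a block $\beta$ contained three tied jobs of positive weight with the same level $y$ and the same scale. Let their intervals be $I_1,I_2,I_3$ from left to right. Then $y<\ell$, and there is a paired marker $(y,x)$ with $x\in I_2$. It succeeds $(I_1,y)$ and precedes a job $(I_3,y')$ in $\beta$, which is impossible.

So there are at most two such jobs per level and scale. Their lengths are powers of two that do not exceed $|\beta|$, so they weigh at most $4|\beta|$ per level. Altogether,
$$(\nu+1)\sum_y|X_y|\le(\nu+1)\,C+4\ell\, C.$$
By (7), we have $\sum_y|X_y|\ge(1-m/n-o(1))\,\ell N$. The claim follows from (6) by choosing first $\nu$ and then $n$ large. ∎

### 3.4 Counting Barriers

The added conflicts make $\kappa$ much larger than $\ell$. Without them, many jobs of one level can run together, and we need a finer argument. It selects at most one job per level from each block.

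**Lemma 3.** *Consider a feasible schedule of a level instance with makespan $C$.*

*(i) Let $\Gamma$ be the set of pairs $(y,x)$ such that a marker $(y,x)$ starts together with a marker $(y,x')$ for some $x'>x$. Then $|\Gamma|\le8C$.*

*(ii) Let $\Gamma'$ be the set of pairs $(y,x)$ with $x<N$ such that a marker $(y,x)$ is paired. If $N=4^\ell$, then $|\Gamma'|\le12C+\ell2^\ell$.*

*Proof.* **Windows.** Fix a block $\beta$ and a level $y$. Let $\lambda\in\{0,\dots,N\}$ be maximal such that all main jobs $(I,y)$ with $I\subseteq[0,\lambda]$ lie in blocks before $\beta$. Let $\rho\in\{0,\dots,N\}$ be minimal such that all those with $I\subseteq[\rho,N]$ lie in blocks after $\beta$. Every cell is dyadic, so $\lambda\le\rho$. We call $W(\beta,y)=[\lambda,\rho]$ the *window*. Windows have the following property.

> $(*)$ Suppose that a marker $(y,x)$ starts at a barrier $\tau$, and that the cell $[x,x+1]$ lies in both $W(\beta,y)$ and $W(\beta,y')$ with $y<y'$. Then this cell is the leftmost cell of $W(\beta,y)$, and no marker $(y,x')$ with $x'>x$ starts at $\tau$.

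Indeed, if $\beta$ ended by time $\tau$, then all main jobs of level $y'$ inside $[x,N]$ would lie after $\beta$. The cell would then not belong to $W(\beta,y')$. So $\beta$ begins at $\tau$ or later. For any marker $(y,x')$ that starts at $\tau$, all main jobs of level $y$ inside $[0,x']$ therefore lie before $\beta$. The left endpoint $\lambda$ of $W(\beta,y)$ thus satisfies $x'\le\lambda\le x$. Since this also applies to $x'=x$, both claims follow.

**Trees.** For each level $y$ we build a binary tree. Its nodes are intervals $G$ of positive length with integer endpoints, and its root is $[0,N]$.

At a node $G$, choose a longest dyadic interval $I\subseteq G$, so that $|I|\ge|G|/4$. We call $(I,y)$ the job of the node, and the block $\beta$ containing this job the block of the node. With $W(\beta,y)=[\lambda,\rho]$, the *piece* of the node is the set of cells in $G\cap[\lambda,\rho]$. The children are those of the intervals $G\cap[0,\lambda]$ and $G\cap[\rho,N]$ that have positive length.

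Neither child contains $I$, so the construction ends. Every cell lies in exactly one piece of the tree. All nodes in the left subtree of $G$ have blocks before $\beta$, and all nodes in the right subtree have blocks after $\beta$. Hence the nodes of one tree have pairwise different blocks, and

$$\sum_{G\text{ node of level }y}|G|\le4C.\tag{8}$$

Let $U_\beta$ be the union of all nodes, from all trees, whose block is $\beta$. Take an inclusion-minimal subfamily with the same union and sort it from left to right. Either its odd or its even members have total length at least $|U_\beta|/2$, and these members pairwise share no cell. They come from different trees, so their jobs are pairwise rivals and run one after another in $\beta$. Thus $|\beta|\ge|U_\beta|/8$, and

$$\sum_\beta|U_\beta|\le8C.\tag{9}$$

**Counting.** For a pair $(y,x)$ with $x<N$, let $\beta$ be the block of the node of level $y$ whose piece contains $[x,x+1]$. Map $(y,x)$ to $(\beta,x)$. The cell lies in $W(\beta,y)$ and in $U_\beta$. By (9), the map takes at most $8C$ values. By $(*)$, it is injective on $\Gamma$. This proves (i).

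For (ii), discard every pair of $\Gamma'$ whose cell is the leftmost cell of its piece. By $(*)$, the map is injective on the remaining pairs, so at most $8C$ remain.

We discarded at most one pair per node with a non-empty piece. In each tree, fewer than $2^\ell$ nodes have fewer than $\ell$ proper ancestors. A cell in the piece of any other node lies in at least $\ell$ nodes of the tree. Since the pieces are disjoint, (8) allows at most $4C/\ell$ such nodes with a non-empty piece. Summing over the $\ell$ trees, we discarded at most $\ell2^\ell+4C$ pairs. ∎

*Proof of Theorem 1.* Set
$$q=\lceil8/\varepsilon\rceil\qquad\text{and}\qquad\ell=\left\lfloor\frac{\varepsilon K}{4(q+2)}\right\rfloor,$$
and note that $q+2\le11/\varepsilon$. If $\ell=0$, then $K<44/\varepsilon^2$ and an instance of $n$ dummies satisfies the claim. Otherwise $\ell\ge\varepsilon^2K/88$. Define $N$ by $N+1=\lfloor n/((q+2)\ell)\rfloor$. Since $(q+2)\ell\le\varepsilon n/4$, we have $N\ge3$.

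Give each level $q$ *rows* of markers, where a row has one marker at each position $0,\dots,N$. Add a conflict between any two markers from different rows. Properties (A)–(C) still hold. There are at most $(q+2)\ell(N+1)\le n$ main jobs and markers, and $O(n^2)$ resources. Using one stage per row gives $\kappa\le(q+1)\ell\le K$. The number of markers is
$$q\ell(N+1)\ \ge\ \frac q{q+2}\Big(1-\frac\varepsilon4\Big)n\ \ge\ \Big(1-\frac\varepsilon2\Big)n.$$

Markers with a common start time belong to one row, and each of them except the rightmost yields a pair in $\Gamma$. Since $m\le(1-\varepsilon)n$, at least $\varepsilon n/2$ markers yield such a pair. Each pair arises from at most $q$ markers. By Lemma 3(i) and (6),
$$C\ \ge\ \frac{\varepsilon n}{16q}\ \ge\ \frac{\varepsilon\ell}{16}(N+1)\ \ge\ \frac{\varepsilon^3K}{1408}\,C^*.\qquad∎$$

*Proof of Theorem 4(ii).* Hidden constants may depend on $\varepsilon$. We give two instances and add unused resources where necessary. Whenever the claimed factor is bounded by a constant, an instance of $n$ dummies suffices. We may therefore assume that $d'$ and $\ell$ below are large.

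First take the chain instance with $B=2$ and $d'=\min\{d,\lfloor\log K\rfloor-1\}$ resources. It has $\kappa\le2^{d'+1}\le K$. By Lemma 2 and (6), its loss is $\Omega(\min\{d,\log(2K)\})$.

Next take the level instance with $\ell=\lfloor\min\{K/2,(\log d)/3\}\rfloor$ and $N=4^\ell$. Use a group of $M$ markers $(y,x)$ for all $y\le\ell$ and $x<N$, and add no conflicts. Then $\kappa\le2\ell\le K$, and at most $2\ell4^\ell\le8^\ell\le d$ resources are used. For large $n$, (7) gives $|\Gamma'|\ge\varepsilon\ell N/2$. Once $2^\ell\ge4/\varepsilon$, Lemma 3(ii) yields $C\ge\varepsilon\ell N/48$. By (6), the loss is $\Omega(\min\{K,\log(2d)\})$.

The first bound is $\Omega(f(K,d))$ if $d\le K$, and the second is $\Omega(f(K,d))$ if $d\ge K$. ∎

## 4 Upper Bounds

Scale the instance so that $C^*=1$ and $R_k=1$ for all $k$. Fix the stages $\sigma$ and an optimal schedule $S$, with start times $S_j$ and end times $E_j=S_j+p_j$.

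### 4.1 Bounded Height

The first proof uses the standard stretching and rounding of start times known from approximation schemes.

*Proof of Theorem 3(i).* The *depth* of a job is the number of jobs in a longest chain ending with it. For $i=1,\dots,\lceil h/2\rceil$ in turn, we schedule the jobs of depths $2i-1$ and $2i$. Let $\theta=\varepsilon/3$, and call a job *short* if $p_j\le\theta/\kappa$. Each round has three consecutive phases.

1. Execute the short jobs of depth $2i-1$ stage by stage. They have no predecessor in this round.
2. Start every job that is not short at the first multiple of $\theta^2/\kappa$ that is at least $(1+\theta)S_j$, measured from the beginning of the phase. Since $\theta^2/\kappa<\theta p_j$, the job stays within $[(1+\theta)S_j,(1+\theta)E_j)$. The phase is therefore feasible.
3. Execute the short jobs of depth $2i$ stage by stage. They have no successor in this round.

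A round takes time at most $\theta+(1+\theta)+\theta=1+\varepsilon$ and uses $O(\kappa/\theta^2)$ start times. ∎

### 4.2 Boundedly Many Resources

Divide $[0,1)$ into $H$ *slots* $[t,t+\delta)$ of length $\delta=1/H$. Their endpoints are the *grid points*. The *new jobs* of a slot are those with $S_j$ in the slot. Let $D_t$ be their total demand, summed over all resources. By (5), we have $\sum_tD_t\le d\kappa$.

We build a schedule slot by slot. A feasible partial schedule is *ready for $t$ at time $T$* if it consists of the jobs with $S_j<t$, and each such job starts by time $T$ and is complete by time $T+\max\{0,E_j-t\}$. Jobs that are not yet complete at time $T$ are *open*.

Every open job runs at time $t$ in $S$. Waiting, that is, increasing $T$, preserves readiness. The empty schedule is ready for $0$ at time $0$, and a schedule that is ready for $1$ at time $T$ has makespan at most $T$.

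**Lemma 4.** *Let $\theta,\eta\in(0,1]$. Suppose that a partial schedule is ready for a grid point $t<1$ at time $T$, and that the open jobs use at most $1-\eta$ of each resource. Then it can be extended to one that is ready for $t+\delta$ at time*
$$T+(1+\theta)\delta+(\kappa+4)\,\delta D_t/\eta.$$
*The extension adds at most $2\kappa/\theta+(\kappa+4)D_t/\eta$ start times, none of them before $T$.*

*Proof.* **Case $D_t\le\eta$.** All new jobs fit beside the open jobs, so only the precedence relations matter. Let $\gamma=\theta\delta/\kappa$. Start each new job $j$ at $T+o_j$, where
$$o_j=\gamma\big(\lfloor(S_j-t)/\gamma\rfloor+\sigma(j)\big).$$
Then $S_j-t<o_j\le S_j-t+\theta\delta$. A predecessor of $j$ from an earlier slot is complete by time $T+S_j-t$. For a new predecessor $i$, we have $\sigma(i)<\sigma(j)$ and hence $o_j-o_i\ge S_j-S_i\ge p_i$.

The upper bound on $o_j$ shows readiness for $t+\delta$ at time $T+(1+\theta)\delta$. The offsets are multiples of $\gamma$ in $(0,(1+\theta)\delta]$, so they take at most $2\kappa/\theta$ values.

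**Case $D_t>\eta$.** First wait for time $\delta$. Let $A$ be the set of jobs that are still open. They run throughout $[t,t+\delta]$ in $S$. Hence every single new job fits beside $A$, and so does the set of all new jobs with $E_j>t+\delta$.

Next, execute the new jobs with $E_j\le t+\delta$ stage by stage, in batches of duration $\delta$. Within a stage, begin another batch only if the next job does not fit beside $A$ and the current batch. Two consecutive batches of one stage then have total demand above $\eta$. So there are at most $\kappa+2D_t/\eta$ batches.

Finally, start all remaining new jobs together and wait for time $\delta$. Every predecessor $i$ of a new job has $E_i<t+\delta$. It was therefore complete after the first wait, or it belongs to an earlier batch. The schedule is now ready for $t+\delta$.

We used at most $\kappa+2+2D_t/\eta\le(\kappa+4)D_t/\eta$ periods of length $\delta$, with at most one start time each. ∎

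To apply Lemma 4, we must keep a fraction $\eta$ of every resource free at the grid points. The next proof achieves this with a waiting time of about $C^*$ per resource.

*Proof of Theorem 2(i).* Let $\theta=\varepsilon/2$, $Q=1+\lceil\log_{1+\theta}H\rceil$ and $\eta=1/(Q+1)$. At a grid point $t$, divide the open jobs into $Q$ classes. Class $0$ contains the jobs with $E_j-t\le\delta$. Class $a\in\{1,\dots,Q-1\}$ contains those with
$$\delta(1+\theta)^{a-1}<E_j-t\le\delta(1+\theta)^a.$$

Consider the resources $k$ in turn. If the open jobs use more than $1-\eta=Q\eta$ of resource $k$, then some class $a$ uses more than $\eta$ of it. In that case we wait for time $\delta(1+\theta)^a$, which completes the whole class. In $S$, this class runs at time $t$ together with all jobs that remain open. So the open jobs now use less than $1-\eta$ of resource $k$. After treating all resources, we apply Lemma 4 and move to the next grid point.

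It remains to bound the waiting time caused by one resource $k$. Each wait with $a=0$ completes jobs whose total demand for $k$ exceeds $\eta$. By (5), these waits take time at most $\kappa\delta/\eta$ in total.

Charge a wait with $a\ge1$ at grid point $t$ to the interval $[t,t+\delta(1+\theta)^{a-1}]$. In $S$, the completed class runs throughout this interval, which therefore lies in $[0,1]$. At any later grid point $t'$ in the interval, the open jobs run together with this class at time $t'$ in $S$. They thus use less than $1-\eta$ of resource $k$, and $k$ causes no wait at $t'$. Hence the charged intervals for $k$ are disjoint, and these waits take time at most $1+\theta$ in total.

Adding the times from Lemma 4, the makespan is at most
$$(d+1)(1+\theta)+\frac{d\kappa(\kappa+5)(Q+1)}{H}.$$
Choose $H\ge\kappa(\kappa+5)(Q+1)/\theta$. Since $Q=O(\theta^{-1}\log H)$, this is possible with $H=O(\kappa^2\varepsilon^{-2}\log(2\kappa/\varepsilon))$. The makespan is then at most $(d+1)(1+2\theta)$. The number of start times is at most
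$$2\kappa H/\theta+(\kappa+4)d\kappa/\eta\ \le\ H(2\kappa/\theta+d\theta).\qquad∎$$

The logarithmic bound combines Lemma 4 with a halving of the time axis, as used in [2].

*Proof of Theorem 4(i).* The factors $\kappa$ and $O(d)$ follow from (5) and Theorem 2(i). For the third factor, let $H$ be the least power of two with $H\ge d\kappa(\kappa+4)$. Call a job *crossing* if $(S_j,E_j)$ contains a grid point.

Lemma 4 does not use the optimality of $S$, so it also applies to the non-crossing jobs with the induced precedence order. None of them is ever open at a grid point, so we may take $\eta=\theta=1$. This gives makespan at most $3$ with $O(\kappa H)$ start times, and the jobs of different slots run in consecutive periods.

Assign each crossing job to the grid point $i/H\in(S_j,E_j)$ for which $i$ is divisible by the highest power of two, say $2^s$. The points $(i\pm2^s)/H$ do not lie in $(S_j,E_j)$, so $p_j\le2^{s+1}/H$.

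The jobs assigned to one grid point run together in $S$. We insert them as a single batch between the periods of the two adjacent slots. This respects all precedence relations, because each crossing job is placed at an interior point of its interval in $S$.

For each $s=0,\dots,\log H-1$ there are $H/2^{s+1}$ grid points with this value of $s$. The batches thus add at most $\log H$ to the makespan and fewer than $H$ start times. We obtain makespan at most $3+\log H=O(\log(2\kappa d))$ with $O(d\kappa^3)$ start times. ∎

### 4.3 Keeping a Fraction of the Events

The linear dependence on $m/n$ in Theorems 2(ii) and 3(ii) is also best possible, up to an additive constant, when $n$ is large compared with $\kappa$ and $d$.

**Corollary 1.** *Let $\alpha=d+1$ and let $m_0$ be the bound on the number of events in Theorem 2(i), or let $\alpha=\lceil h/2\rceil$ and let $m_0$ be the bound in Theorem 3(i). For all integers $0\le m\le n$,*
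$$C(m+2m_0+2)\le\big((1+\varepsilon)(1-m/n)\,\alpha+3\big)\,C^*.$$

*Proof.* Regard $[0,1)$ as a circle. By averaging, some half-open arc of length $m/n$ contains the start times of at most $m$ jobs. Its endpoints cut $[0,1]$ into at most three segments.

Assign every job with a cut point in $(S_j,E_j)$ to one such point. As in the previous proof, run these jobs as batches between the segments. This takes at most two events and time at most $2$.

Each other job lies within one segment. On the segments inside the arc, keep the schedule $S$. This takes at most $m$ events and time at most $1$. At most two segments remain, of total length $1-m/n$. Each defines an instance whose optimum is at most the length of the segment and whose parameters $\kappa,d,h$ are no larger than before. Apply Theorem 2(i) or 3(i) to each of them. ∎

## 5 Comparison of the Bounds

Table 1 collects the results for large $n$. The column *loss* gives the worst-case value of $C(m)/C^*$, where $d+1$ and $\lceil h/2\rceil$ are exact up to a factor $1\pm\varepsilon$. The column *sufficient* gives a number of events that guarantees this loss. The last column shows up to how many events the matching lower bound persists.

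**Table 1.** Worst-case loss of DP with few events

| prescribed | loss | sufficient | lower bound persists up to |
|---|---|---|---|
| $\kappa$ | $\Theta(\kappa)$ | $\kappa$ | $(1-\varepsilon)n$ |
| $d$ | $d+1$ | $O(d\kappa^3\varepsilon^{-3}\log(2\kappa/\varepsilon))$ | $o(n)$ |
| $h$ | $\lceil h/2\rceil$ | $O(h\kappa\varepsilon^{-2})$ | $o(n)$ |
| $\kappa$ and $d$ | $\Theta(\min\{\kappa,d,\log(2\kappa d)\})$ | $O(d\kappa^3\log(2\kappa))$ | $(1-\varepsilon)n$ |

DP has $nm(m+1)/2$ binary variables. For fixed $\kappa$, $d$ and $\varepsilon$, the third column therefore gives models with $O(n)$ binary variables. In the worst case, improving their guarantee by adding events requires $\Omega(n^3)$ binary variables, the order of the full model.

The lower bounds concern integer optima, so no valid cutting planes can overcome them. They also limit what can be inferred from raising the number of events step by step. On the instances of Theorem 1, going from $\kappa$ to $(1-\varepsilon)n$ events improves the makespan by at most a constant factor, while a factor of $\Omega(\kappa)$ remains to be gained.

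We have not determined the best constant in Theorem 1, nor the least number of events needed for the guarantees in Theorems 2–4.
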